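# A computability dichotomy for transition-independent teams under correlated i.i.d. disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

In a transition-independent team, each agent controls and observes its own finite Markov decision process, and only the reward is shared. Applications such as wind farm control add an exogenous disturbance that is correlated across agents. We study the undiscounted problem when the disturbances are i.i.d. in time, have an arbitrary finite rational joint law, and each agent observes its own.

For any number of agents, we determine the laws for which an algorithm can approximate the optimal peak value. This is the best expected reward attainable at any one time, and it includes goal-reaching probabilities. If no two agents can extract a common nonconstant random variable from their disturbances, the value can be computed to any accuracy. Otherwise it is undecidable whether the value is close to 0 or close to 1. This obstruction disappears when all local processes are communicating.

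The same conclusions hold for the long-run average reward under a regularity condition on the law. The condition covers all two-agent laws, all laws with full support, and a wind observed by everyone. It also guarantees near-optimal finite-memory policies. The algorithms are not efficient.

## 1 Introduction

Decentralized control is NEXP-complete over a finite horizon [4]. Over an infinite horizon without discounting, the optimal value cannot be approximated by any algorithm, even for a single partially informed agent [18]. Transition independence is a standard way around these barriers. When agents evolve independently and observe their own states, optimal finite-horizon policies depend only on the local state and the time, and planning is in NP [3, 12, 15].

Bizon Monroc, Bušić, Dubuc and Zhu [5] bring wind farm control into this framework. They replace each turbine's local wind measurement by one measurement of the incoming wind, given to all turbines. Their analysis then sets this exogenous process aside, and they name noisy observations and dependent transitions as further work.

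A shared disturbance changes the control problem, however. Let the wind be i.i.d. uniform on $n$ values. Suppose that the state of one agent holds the last two values, the state of another holds only the last one, and the team is paid when the second agent names the older value. Policies based on the local state and the time earn $1/n$ per step, while one step of memory earns 1. In general the whole past of the disturbance is informative about the other agents. We therefore ask for which disturbances the best achievable performance can be computed at all.

Earlier work does not answer this question. Allen and Zilberstein [2] show that small departures from independence restore NEXP-hardness over a finite horizon. Jordan and Kamgarpour [17] learn approximate equilibria, rather than optima, under decoupled dynamics and observations. For one partially informed agent, finite memory suffices for the average reward, but with no computable bound [8]. Approximation is known to be decidable for blind problems under an ergodicity condition [7]. Closest in spirit is the decidability of approximate non-interactive simulation [10, 14], which concerns two parties and has no controlled dynamics.

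**Contributions of the paper**

- For i.i.d. disturbances and any number of agents, **the peak value is approximable if and only if no two agents have a common part** in the sense of Gács and Körner [13]. The positive direction makes no assumption on the local dynamics, the strength of the coupling or the interaction graph.
- For **communicating local dynamics**, the peak value is approximable under every i.i.d. disturbance.
- Under a regularity condition on the disturbance, both results extend to the **long-run average reward**, and **finite-memory policies are near-optimal**. For two agents the condition always holds.

Section 2 sets up the model, Section 3 states the results, and Section 4 applies them to the model of [5]. All proofs are in the appendix.

## 2 Preliminaries: cooperative control under a correlated disturbance

### 2.1 Transition-independent teams with a source

A *source* is a probability $\mu$ with rational values on a finite set $Z_1\times\dots\times Z_M$, with $M\ge2$. Each marginal $\mu_i$ is assumed positive on $Z_i$. The disturbances $z_t=(z_t^1,\dots,z_t^M)$ are i.i.d. with law $\mu$.

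In a *team*, agent $i$ has finite sets of states $S_i$ and actions $A_i$, an initial state, and a rational transition kernel $P^i$. At time $t$ it chooses $a^i_t$ from its own history, observes $z^i_t$, and moves to a state
$$s^i_{t+1}\sim P^i(s^i_t,a^i_t,z^i_t,\cdot),$$
which it also observes. These moves are conditionally independent across agents, so no action affects the state or the observations of another agent. The agents share a reward $r:S\times A\to[0,1]$ with rational values, where $S=\prod_iS_i$ and $A=\prod_iA_i$.

We consider two undiscounted criteria, optimized over joint policies $\sigma$:
$$V_{\rm peak}=\sup_\sigma\sup_{t}\mathbb E_\sigma\, r(s_t,a_t),\qquad V_{\rm avg}=\sup_\sigma\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E_\sigma\, r(s_t,a_t).$$
When $r$ is the indicator of a set of absorbing joint states, both equal the optimal probability of reaching that set.

Policies may use private or shared random numbers that are independent of the source. This changes neither value, as one sees by fixing the numbers and, for $V_{\rm avg}$, using Fatou's lemma. A policy has *finite memory* if each agent runs a finite automaton on its own observations, with private randomization only. A value is *approximable* on a class of teams if an algorithm computes it within $\varepsilon$, given a team in the class and a rational $\varepsilon>0$.

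### 2.2 Common parts

**Definition 1** (Common part [13])**.** Two random variables $X,Y$ have a common part if $f(X)=g(Y)$ almost surely for some $f,g$ such that $f(X)$ is not almost surely constant.

Each result specifies which of the following assumptions it uses.

**Assumption 2.1.** *For all $i\ne j$, the variables $z^i$ and $z^j$ have no common part.*

This condition concerns pairs only. It holds for all sources with full support. It also holds when $z^1,z^2$ are independent fair bits and $z^3=z^1\oplus z^2$.

**Assumption 2.2.** *Every local process is communicating: from any local state, some policy reaches any other local state with positive probability.*

This follows from the irreducibility assumption of [5].

**Assumption 2.3.** *There is a variable $c$, which is a function of each single $z^i$, such that conditionally on any value of $c$, no $z^i$ has a common part with $z^{-i}=(z^j)_{j\neq i}$.*

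Every two-agent source satisfies **A** 2.3, with $c$ the connected component of $(z^1,z^2)$ in the bipartite support graph. So does every source with full support, with $c$ constant, and every source with $z^1=\dots=z^M$.

## 3 Computability of the optimal value

### 3.1 Peak value

**Theorem 1.** *Let $\mu$ be a source.*

*(i) If **A** 2.1 holds, then from $\mu$, a team and $\varepsilon>0$ one can compute $T^*$ such that*
$$V_{\rm peak}\le\max_{t<T^*}\max_\sigma\mathbb E_\sigma\, r(s_t,a_t)+\varepsilon .$$
*In particular $V_{\rm peak}$ is approximable, and an $\varepsilon$-optimal policy can be computed.*

*(ii) If **A** 2.1 fails, fix any $\varepsilon\in(0,1/2)$. No algorithm distinguishes the teams with source $\mu$ whose values $V_{\rm peak},V_{\rm avg}$ are both at least $1-\varepsilon$ from those whose values are both at most $\varepsilon$.*

**Theorem 2.** *For every source, the conclusion of Theorem 1(i) holds for the teams that satisfy **A** 2.2.*

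Part (ii) rests on a simple mechanism. Two agents with a common part can wait for an arbitrarily rare pattern and then take an irreversible decision at the same instant.

Part (i) shows that this is the only obstruction. Any policy takes a bounded expected number of potentially irreversible steps. Some of them occur at a few predictable times, and the others at widely spread random times. Under **A** 2.1, the outcomes of the latter can be replaced by private random draws at little cost. The long stretches between the predictable times can then be simulated instead of played.

A simulation alone is not enough, because an agent cannot always move its real state to the simulated one. In the example $z^3=z^1\oplus z^2$, each state may contain the running parity of the agent's bits, and these parities stay linked forever. We record such quantities in a finite monoid. We then correct them by inserting into the simulation, at a random place, a word built from the real history.

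### 3.2 Long-run average reward

**Theorem 3.** *Suppose that the source satisfies **A** 2.3. For every team and every $\varepsilon>0$, some finite-memory policy has an average reward that converges to a limit of at least $V_{\rm avg}-\varepsilon$. If **A** 2.1 or **A** 2.2 also holds, such a policy can be computed and $V_{\rm avg}$ is approximable.*

Together with Theorem 1(ii), this settles the two-agent case.

**Corollary 1.** *For a two-agent source, $V_{\rm avg}$ is approximable on all teams if and only if $z^1$ and $z^2$ have no common part.*

## 4 Application to wind farm control

In [5], the local state of a turbine is $(y^i,w)$, where $y^i$ is a private actuator state and $w$ is a Markov wind observed by all. With rational transition probabilities we can write $w_{t+1}=f(w_t,c_t)$, where the innovations $c_t$ are i.i.d. and uniform on a finite set. This is our model with $z^i_t=c_t$ for all $i$. Turbines that see only $w$ can sample $c_t$ given $(w_t,w_{t+1})$ from shared random numbers, so observing $c_t$ does not change the value.

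Theorems 1(ii) and 3 give the following.

**Corollary 2.** *Consider the optimal long-run production over all history-dependent decentralized policies, for arbitrary finite actuator models and rewards.*

1. *With a common Markov wind and communicating local dynamics, it is approximable.*
2. *With a common wind and arbitrary local dynamics, it is not approximable, even for two turbines and an i.i.d. binary wind.*
3. *Let the local state of each turbine be driven by its own copy of $c_t$, replaced by a uniform symbol with rational probability $\eta>0$, independently across turbines and times. Then it is approximable for arbitrary local dynamics.*

Item 1 allows actuators that fail at random, so that a turbine cannot infer the yaws of the others. Items 2 and 3 show that, once irreversible decisions are allowed, computability holds at every positive noise level and fails at zero. These statements concern classes of models, and the instances in item 2 are not physical wake models.

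## 5 Conclusion

For transition-independent teams under i.i.d. disturbances, uncomputability of the peak value requires two things together: a variable known exactly to two agents, and local dynamics that are not communicating. Every source with such a variable does give an uncomputable value. The same holds for the average reward under **A** 2.3.

Three questions are not settled here. The first is the average reward for three or more agents when **A** 2.1 holds and **A** 2.3 fails. The second is the case of noisy observations of a hidden Markov wind. The third is the size of $T^*$, for which our bound is non-elementary.

## A Appendix

### A.1 Proof of Theorem 1(ii)

We use the following theorem [9, 18]. Fix $\eta\in(0,1/2)$. Suppose that a probabilistic automaton with rational transitions either accepts some word with probability above $1-\eta$, or accepts every word with probability at most $\eta$. It is undecidable which case holds.

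Say that agents 1 and 2 have a common part. They can then both compute the same nonconstant bit of each $z_t$. Take $\eta=\varepsilon/2$ and an automaton as above, with alphabet $\Sigma$. Choose $b$ so that $2^b>|\Sigma|$ and every block of $b$ common bits has probability at most $\eta$. Cut time into blocks of length $b$, and decode each block through a surjection onto $\Sigma\cup\{\#\}$.

The state of agent 1 runs the automaton on the decoded letters, and $\#$ resets it. At the start of any block, each of the two agents may *stop*. It then records that block of bits and enters an absorbing state. Agent 1 also records whether the automaton was in an accepting state when it stopped. The other agents have a single state. The reward is 1 if both agents are absorbed, their recorded blocks agree, and acceptance was recorded. Otherwise it is 0.

Suppose that a word $v$ is accepted with probability above $1-\eta$. Both agents stop just after the first occurrence of $\#v$. The expected reward converges to the acceptance probability, so both values exceed $1-\varepsilon$.

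In the other case, fix a deterministic policy with stopping times $\tau_1,\tau_2$. For the analysis, let the automaton keep running after $\tau_1$. Given the whole source sequence, $\tau_2$ is fixed, and the automaton accepts at that time with probability at most $\eta$. So the event that $\tau_1=\tau_2<\infty$ with acceptance has probability at most $\eta$. If $\tau_1\ne\tau_2$, the later record is a fresh block, and it matches the earlier one with probability at most $\eta$. The expected reward is therefore at most $\varepsilon$ at all times. □

### A.2 Frames and classes

**Conventions.** Append to each $z^i$ an independent uniform finite die that generates the kernel $P^i$. The transitions become deterministic, and **A** 2.1–2.3 are preserved. The values are unchanged, because an agent can privately sample its die given the transition it observed. A deterministic policy of agent $i$ is now a map from words over $Z_i$ to $A_i$.

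Let $p$ be the smallest positive value of $\mu$. A joint word is *admissible* if all its letters lie in the support of $\mu$.

Fix an agent $i$. An *end component* is a nonempty set of state-action pairs that is strongly connected and that no letter can leave. Maximal end components have disjoint state sets. A pair is *internal* if it lies in an end component. We use a standard fact [11]: in a finite MDP, the expected number of visits to non-internal pairs is bounded over all policies by a computable constant.

For a word $v$, let $R_i(v)$ be the following relation on the states of end components: $(s,s')\in R_i(v)$ if some sequence of internal actions leads from $s$ to $s'$ while $v$ is read. Then $R_i(vw)=R_i(v)R_i(w)$. These relations form a finite monoid $\mathcal M_i$, with minimal two-sided ideal $\mathcal K_i$. We drop the index on $R_i$ when only one agent is involved. For joint words we write $R=(R_i)_i$, with values in $\mathcal M=\prod_i\mathcal M_i$.

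Fix $k\geq1$ such that all $k$-th powers in $\mathcal M$ are idempotent. Then
$$u\,(yu)^k=u\qquad\text{for all }u\in\mathcal K_i,\ y\in\mathcal M_i.\tag{1}$$
To see this standard identity, write $e=(yu)^k=y'u$. By minimality of the ideal, $u=gy'uh$ for some $g,h$. Iterating gives $u=(gy')^kuh^k$, and hence $u=(gy')^ku\in\mathcal M_ie$. Since $e$ is idempotent, $ue=u$.

The *frame* at time $t$ is $u_t=R(z^i_0\cdots z^i_{t-1})$. It does not depend on the policy. The *framed state* is $(s_t,u_t)$. We use three further terms.

- A framed state $(s,u)$ is *settled* if $u\in\mathcal K_i$ and $(s_*,s)\in u$ for some $s_*$.
- A step is *safe* if it starts from a settled state and uses an internal action. Every other step is *risky*. A settled state always has a safe action, and safe steps lead to settled states.
- The *class* of a settled state is the set of framed states that it can reach by safe steps.

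**Lemma 1.**

*(a) Reachability by safe steps is symmetric, so the classes partition the settled states.*

*(b) If $R(v)\in\mathcal K_i$, and $(s,u)$ and $(s',uR(v))$ lie in the same class, then $(s,s')\in R(v)$.*

*(c) The expected number of risky steps is bounded over all policies by a computable constant.*

*Proof.* (a) Let $(s,u)$ be settled, with $(s_*,s)\in u$, and let $(s,s')\in R(v)$. The states $s_*,s,s'$ lie in one maximal end component, so $(s',s_*)\in R(w)$ for some word $w$. Put $y=R(vw)$. Then $(s,s)\in yu$, so the element $R(w)u(yu)^{k-1}$ contains $(s',s)$. By (1), multiplying $uR(v)$ by this element gives $u$. Hence $(s',uR(v))$ can return to $(s,u)$.

(b) Take any $s''$ with $(s,s'')\in R(v)$. By (a), there is a word $w$ with $(s'',s')\in R(w)$ and $uR(v)R(w)=uR(v)$. By (1), $R(v)=R(v)(uR(v))^k$, and therefore $R(v)R(w)=R(v)$. Thus $(s,s')\in R(v)$.

(c) An end component of the framed MDP projects to an end component of the original MDP, so its actions are internal. Start in it at $(s,u)$ and read a word $v$ with $R(v)\in\mathcal K_i$, reaching $(s',uR(v))$. Since $(s,s')\in R(v)=R(v)(uR(v))^k$, this framed state is settled. By strong connectivity, every step of the component is safe. Risky steps therefore lie in no end component of the framed MDP, and the standard fact applies. □

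By (a), an agent can *walk* by safe steps to any point of its class. It follows a shortest path and starts again when a wrong letter occurs. The duration of the walk has a computable geometric tail.

**Lemma 2** (Catching up)**.** *For every $\eta>0$ one can compute $m$ with the following property. Let a real and a virtual copy of an agent start in the same class with the same frame, and read the same i.i.d. letters. Let the virtual copy follow a known deterministic policy with safe steps only. Then the real copy can, by safe steps, coincide with it from step $m$ onward, with probability at least $1-\eta$.*

*Proof.* Fix a nonempty word $v$ with $R(v)\in\mathcal K_i$, and cut time into blocks of length $|v|$. At the start of a block, compute the state $s'$ that the virtual copy would reach on reading $v$. By Lemma 1(b), the real copy also has a safe path to $s'$ along $v$. It follows this path while the letters agree with $v$, and otherwise takes arbitrary safe steps.

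The two copies keep the same frame and class throughout, so each block succeeds with probability at least $p^{|v|}$. After a success, the real copy imitates the virtual one. □

### A.3 Two lemmas on random words

The first lemma shows that a short word inserted at a random place is hard to detect.

**Lemma 3** (Insertion)**.** *Consider an infinite i.i.d. word with letter law $\mu$. For $0\le\theta<n$, let $X_\theta$ be an admissible word of length at most $\ell$, determined by the first $\theta\ell$ letters. Draw $\theta$ uniformly and independently, and insert $X_\theta$ after these letters. This changes the law of the word by at most $(np^{\ell})^{-1/2}$ in total variation.*

*Proof.* For fixed $\theta$, the new law has density
$$D_\theta=\frac{\mathbf 1\{X_\theta\text{ occurs just after the first }\theta\ell\text{ letters}\}}{\mu(X_\theta)},$$
where $\mu(X_\theta)$ is the product of the probabilities of its letters. This density depends only on the first $(\theta+1)\ell$ letters. Given the first $\theta\ell$ letters, it has mean 1 and second moment at most $p^{-\ell}$. The variables $D_\theta-1$ are therefore orthogonal, and their average has $L^2$ norm at most $(np^\ell)^{-1/2}$. □

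The second lemma is the only place where **A** 2.1 is used. It relies on the theorem of Ahlswede and Gács [1]. If finite variables $X,Y$ have no common part, there is a rational $\alpha<2$ such that, for any number $n$ of i.i.d. copies and any function $g$,
$$\big\|\mathbb E[g(Y^n)\mid X^n]\big\|_2\le\|g(Y^n)\|_\alpha .\tag{2}$$
The case $n=1$ implies all the others. For a rational law, that case is a decidable statement about real numbers, so $\alpha$ can be found by search.

Hypercontractivity is used in a similar way in [6] to bound agreement probabilities. The repeated Cauchy–Schwarz argument below, and its combination with polynomial approximation in A.4, are adapted from the treatment of Gowers norms and dual functions in [16].

**Lemma 4** (Diffuse times)**.** *Let $I$ be a union of at most $J$ disjoint finite intervals of times. Let $(x_t,y^1_t,\dots,y^d_t)_{t\in I}$ be i.i.d. with a finite rational law, under which $x$ has no common part with any single $y^l$. Let $R$ be a morphism from words over the alphabet of $x$ to a finite monoid. Suppose that:*

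- *$\tau(x)\in I\cup\{\infty\}$, and for $t\in I$ the event $\{\tau=t\}$ is determined by $x_{<t}$ and has probability at most $\delta\le1$;*
- *$\xi$ is a function of one letter with $|\xi|\le1$ and $\mathbb E\xi(x_t)=0$, and we set $\xi(x_\infty)=0$;*
- *$h(x)\in[-1,1]$ depends only on the images under $R$ of the words in the intervals.*

*Then for all functions $f_l$ with $|f_l|\le1$,*
$$\Big|\mathbb E\Big[\xi(x_\tau)\,h(x)\prod_{l=1}^df_l(y^l)\Big]\Big|\le C\delta^\kappa ,$$
*where $C,\kappa>0$ are computable from the letter law, $R$ and $J$.*

*Proof.* Put $\phi(x)=\xi(x_\tau)h(x)$.

*Removing the $y^l$.* Consider more generally $\mathbb E\big[\prod_a\phi(x^a)\prod_{l\le d}f_l(y^l)\big]$, for a letter law with the following property:

(P) Each $x^a$ has the law of $x$. No pair $(x^a,x^b)$ with $a\ne b$, and no pair $(x^a,y^l)$, has a common part.

Condition on $y^d$ and apply Cauchy–Schwarz. The square of the expectation is at most
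$$\mathbb E\Big[\prod_a\phi(x^a)\phi(\tilde x^a)\prod_{l<d}f_l(y^l)f_l(\tilde y^l)\Big],$$
where the tildes denote a conditionally independent copy given $y^d$, drawn letter by letter. Treat $(y^l,\tilde y^l)$ as one variable. The new expression has the same form, with $d-1$ in place of $d$. It still satisfies (P):

- If $g(x^a)=g'(\tilde x^b)$ almost surely, conditional independence makes $g(x^a)$ a function of $y^d$. It is therefore constant.
- Suppose $g(x^a)=g'(y^l,\tilde y^l)$ almost surely. Each atom of the original law, paired with itself, has positive probability. Hence $g(x^a)=g'(y^l,y^l)$ almost surely, and $g(x^a)$ is constant. The case of $\tilde x^a$ is symmetric.

After $d$ rounds, with $N=2^d$, the $N$-th power of the quantity in the lemma is at most
$$\Big|\mathbb E\Big[H\prod_{a=1}^N\xi(x^a_{\tau_a})\Big]\Big|,\qquad H=\prod_ah(x^a),\quad\tau_a=\tau(x^a),\tag{3}$$
and no two of the $x^a$ have a common part.

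*Ties.* Choose one $\alpha<2$ for which (2) holds for all pairs. For $a\neq b$ it gives $\mathbb P(\tau_a=\tau_b=t)\le\mathbb P(\tau=t)^{1/2+1/\alpha}$. Summing over $t$ and over pairs, two finite times coincide with probability at most $N^2\delta^{1/\alpha-1/2}$.

*A unique last time.* The remaining part of the expectation in (3) is $\sum_{a,t}\mathbb E[B_{a,t}\,\xi(x^a_t)H]$, where
$$B_{a,t}=\mathbf 1\{\tau_a=t\}\prod_{b\ne a}\mathbf 1\{\tau_b<t\}\,\xi(x^b_{\tau_b}).$$
Let $\mathcal F$ be the filtration of the letters, and put $\Delta_t=\mathbb E[H\mid\mathcal F_{\le t}]-\mathbb E[H\mid\mathcal F_{<t}]$. The factor $B_{a,t}$ is $\mathcal F_{<t}$-measurable and $\xi$ is centered. So each term equals $\mathbb E[B_{a,t}\,\xi(x^a_t)\Delta_t]$, and has absolute value at most $\sqrt\delta\,\|\Delta_t\|_2$.

It remains to bound $\sum_t\|\Delta_t\|_2$. In an interval $[t_0,t_1)$, the variables $Q_t=(R(x^a_{t_0}\cdots x^a_{t-1}))_a$ form a finite Markov chain, and $H$ depends on this interval only through $Q_{t_1}$. There are computable $C_0$ and $\lambda<1$ with the following two properties. First, $Q_t$ is transient with probability at most $C_0\lambda^{t-t_0}$. Second, if $Q_t$ is recurrent then $|\Delta_t|\le C_0\lambda^{t_1-t}$, because all successors of $Q_t$ lie in one cyclic subclass of its recurrent class.

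Summing the geometric series bounds $\sum_t\|\Delta_t\|_2$ by a computable multiple of $J$. □

### A.4 Proof of Theorems 1(i) and 2

Fix $L\ge1$ and a function $\Psi$ of $L$ consecutive joint pairs (framed state, action), with rational values in $[0,1]$. For $T\ge L$, let $U_T$ be the largest expected value of $\Psi$ on the times $T-L,\dots,T-1$. It is computable by enumerating policies. Both theorems follow from the case $L=1$, $\Psi=r$ of the next result.

**Proposition 1.** *Under **A** 2.1 or **A** 2.2, for every rational $\varepsilon>0$ one can compute $T^*$ such that $\sup_TU_T\le\max_{L\le T\le T^*}U_T+7\varepsilon$.*

*Proof.* We first assume **A** 2.1.

**Constants.** Let $K\ge1$ bound the expected number of risky steps of the whole team, and let $K'=\lceil K/\varepsilon\rceil$. For each integer $J\geq1$, choose the following constants.

- $\Lambda$ is such that $K'$ walks, each followed by one further step, fit into $\Lambda$ steps except with probability $\varepsilon/(MJ)$.
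- $m$ is given by Lemma 2, for all agents, with $\eta=\varepsilon/(MJ)$.
- Starting from $N_0=0$, for $j=1,\dots,J$ put
$$\ell_j=k(N_{j-1}+|\mathcal M|)+M\Lambda,\qquad n_j=\big\lceil p^{-\ell_j}(J/\varepsilon)^2\big\rceil,$$
$$b_j=n_j\ell_j+m,\qquad N_j=N_{j-1}+M\Lambda+b_j+1 .$$
- $\delta(J)\le\varepsilon/N_J$ is a positive rational number, fixed in Step 2.

None of these depends on a policy or a horizon. Now fix $T$ and a deterministic policy $\sigma$ that attains $U_T$.

**Step 1: marking times.** Let $q_t$ be the probability that some agent takes a risky step at time $t<T$. Then $\sum_tq_t\le K$. Define
$$\delta_0=1,\qquad J_l=L+\lceil K/\delta_l\rceil,\qquad\delta_{l+1}=\min(\delta_l,\delta(J_l)).$$
For some $l<K'$, the values $q_t$ that lie in $(\delta_{l+1},\delta_l]$ sum to at most $\varepsilon$. Put $J=J_l$ and $\delta=\delta_{l+1}$.

*Mark* the last $L$ times and all times with $q_t>\delta_l$. There are at most $J$ marked times. Call an unmarked time *light* if $q_t\le\delta$.

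Consider the run of unmarked times just before the $j$-th marked time. If it is longer than $b_j$, its last $b_j$ times form a *buffer* and the rest form a *gap*. All times outside the gaps are *kept*. There are at most $N_J$ kept times.

Let an agent *resign*, which makes the team's payoff zero, when $\sigma$ is about to take a risky step of one of these kinds:

- a step at a time in a gap that is not light;
- a step in a buffer, or at the first time of a gap;
- its $(K'+1)$-th risky step in the gaps.

A risky step at an unmarked time that is not light has probability at most $\varepsilon$. Steps of the second kind at light times have total probability at most $N_J\delta\le\varepsilon$. The third kind has probability at most $\varepsilon$ by Markov's inequality. The payoff is thus still at least $U_T-3\varepsilon$.

**Step 2: making the outcomes in the gaps private.** Write $\zeta$ for the letters in the gaps and $\omega$ for the kept letters. They are independent.

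For each agent we define a finite one-player game tree. It passes through the kept times and the gaps in order, and tracks a framed state. The agent may resign at any decision.

- At a kept time, the agent picks an action and chance picks a letter. In a buffer the step must be safe.
- A gap can be entered only in a settled state. There the agent makes *trials*, at most $K'$ over all gaps. In a trial it first jumps to any point of its class, if it is settled. It then takes a risky step, whose letter is picked by chance.
- To leave a gap the agent must be settled, and it jumps once more within its class.

The number of nodes is at most a computable function $\Gamma$ of $J$. A leaf is *consistent* with $\zeta^i$ if the agent has not resigned and, in each gap, the exit frame equals the entry frame times the image under $R_i$ of the letters of $\zeta^i$ in that gap. The team receives $\Psi$ if all leaves are consistent, and 0 otherwise.

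In an *ideal policy*, each agent chooses a pure strategy in its tree as a function of $\zeta^i$. Chance uses $\omega^i$ at kept times, and independent private draws from $\mu_i$ in trials. We claim that some ideal policy earns at least $U_T-4\varepsilon$.

The policy $\sigma$, with resignation, also determines a leaf $O^i$ for each agent. Its risky steps in the gaps are the trials, and its runs of safe steps are the jumps. This leaf is consistent unless the agent resigns. However, its trial letters come from $\zeta^i$ and not from private draws. We convert the agents to ideal strategies one at a time, losing at most $\varepsilon/M$ each time.

Consider agent $i$, and write $O=O^i$. The leaf of each other agent $j$, converted or not, depends only on $\zeta^j$, $\omega^j$ and its private draws. For a leaf $o$ without resignation, with kept letters $\omega(o)$, put
$$D_o(\zeta^i)=\mathbb E\big[\Psi(o,O^{-i})\,\mathbf 1\{O^{-i}\text{ consistent}\}\ \big|\ \zeta^i,\ \omega^i=\omega(o)\big].$$
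Let $G_o=D_o$ if $o$ is consistent with $\zeta^i$, and $G_o=0$ for every other leaf. The current payoff is $\mathbb E\,G_O$.

Let $\mathrm{val}_\nu(G)$ be the backward-induction value of a node $\nu$ when the leaves pay $G$ and chance draws from $\mu_i$. By playing optimally for $G(\zeta^i)$, an ideal agent $i$ gives the team the payoff $\mathbb E\,\mathrm{val}_{\rm root}(G)$.

Along the path to $O$, the value cannot increase at a decision node. Summing its changes at the chance nodes gives
$$\mathbb E\,G_O-\mathbb E\,\mathrm{val}_{\rm root}(G)\le\sum_{\nu,z}\mathbb E\Big[\mathbf 1\{O\text{ passes through }\nu\}\,\big(\mathbf 1\{z_\nu=z\}-\mu_i(z)\big)\,\mathrm{val}_{\nu z}(G)\Big].\tag{4}$$
Here $\nu$ ranges over chance nodes, $z_\nu$ is the letter read at $\nu$, and $\nu z$ is the child for the letter $z$. There are at most $\Gamma$ terms.

At a kept time the term vanishes, because $z_\nu$ is independent of $\zeta^i$ and of the earlier kept letters.

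Now let $\nu$ belong to a trial. The path to $\nu$ specifies the earlier kept letters, which we call $\omega_\nu$. Feed $\omega_\nu$ and $\zeta^i$ to $\sigma$, and let $\tau(\zeta^i)$ be the time of the trial $\nu$, or $\infty$ if it is not reached. The event $\{\tau=t\}$ is determined by the letters before $t$. If it occurs and $\omega^i$ begins with $\omega_\nu$, then $t$ is light and $\sigma$ takes a risky step at $t$. Hence
$$\mathbb P(\tau=t)\le\delta p^{-N_J}.$$
With $\xi=\mathbf 1_{\{z\}}-\mu_i(z)$, the term in (4) is at most $|\mathbb E[\xi(\zeta^i_\tau)\,\mathrm{val}_{\nu z}(G)]|$.

The function $\mathrm{val}_{\nu z}$ takes values in $[0,1]$ and is 1-Lipschitz for the supremum norm, on a cube of dimension at most $\Gamma$. Approximate it within $\varepsilon/(2M\Gamma)$ by a Bernstein polynomial. The degree and the coefficients are bounded by computable functions of $J$. Each monomial in $G$ is a product of consistency indicators, which is a function $h$ as in Lemma 4, times a product of functions $D_o$.

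Expand $\Psi$ over the finitely many values of its argument, and condition on $\omega^{-i}$ and on the private draws. This writes $D_o$ as a sum of boundedly many averages of functions
$$\mathbb E\Big[\prod_{j\ne i}f_j(\zeta^j)\ \Big|\ \zeta^i\Big],\qquad|f_j|\le1 .$$
A product of such functions is a single conditional expectation over several copies of $\zeta^{-i}$, drawn independently given $\zeta^i$. By **A** 2.1, $z^i$ has no common part with any single copy of any $z^j$, $j\neq i$. Lemma 4 therefore applies.

The polynomial thus contributes at most $C(\delta p^{-N_J})^\kappa$, with $C$ and $\kappa$ computable from $J$. Choose $\delta(J)\le\min(\varepsilon/N_J,p^{N_J})$ so that this is at most $\varepsilon/(2M\Gamma)$. Then (4) is at most $\varepsilon/M$, which proves the claim.

Finally, fix an admissible value of $\zeta$ for which the ideal payoff is at least $U_T-4\varepsilon$. Each agent now has one pure strategy. We may assume that it resigns rather than leave a gap with an inconsistent frame.

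**Step 3: playing the ideal policy in bounded real time.** Each agent simulates its ideal strategy in a virtual copy. Outside gaps and buffers, it takes the virtual action and passes the real letter to the virtual copy.

We maintain two invariants, unless an agent resigns or one of the operations below fails. The real and virtual framed states agree outside gaps and buffers. And once the $j$-th marked step is complete, at most $N_j$ real steps have been used.

Consider a gap and its buffer before the $j$-th marked time. Let $W$ be the real joint word read so far, so that $|W|\le N_{j-1}$. Put $u=R(W)$. All agents are settled, so each component of $u$ lies in its minimal ideal. Let $\zeta_j$ be the part of $\zeta$ in this gap. The agents proceed as follows.

1. *Trials.* They use $M$ successive slots of $\Lambda$ real steps. In slot $i$, agent $i$ performs its trials. It walks to the target of each jump, takes the risky step, and passes the real letter to the virtual copy as the private draw. All other real steps are safe.

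   Let $F$ be the real joint word read during the slots. Each real state is now in the class of the virtual exit state. The real frame is $uR(F)$ and the virtual frame is $uR(\zeta_j)$.

2. *Aligning the frames.* From shared random numbers, they draw $\theta$ uniformly in $\{0,\dots,n_j-1\}$ and a word $Y$ of $\theta\ell_j$ i.i.d. letters. Let $\bar Y$ be an admissible word of length less than $|\mathcal M|$ with $R(\bar Y)=R(\zeta_jY)$. Such a word is obtained by deleting factors between prefixes that have the same image.

   Without spending real time, the virtual copies begin the buffer by reading $Y$ and then
   $$X=W(\bar YW)^{k-1}F .$$
   This word is admissible, has length at most $\ell_j$, and each agent knows its own component of it. By (1), the virtual frame becomes
   $$u\,(R(\bar Y)u)^kR(F)=uR(F),$$
   which is the real frame. The virtual steps are safe, so the classes still agree.

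3. *Catching up.* At least $m$ steps of the buffer remain. During them the virtual copies read real letters, and the real states catch up by Lemma 2.

These operations use at most $M\Lambda+b_j$ real steps, and a run without a gap uses at most $b_j$. Both invariants are preserved. The whole schedule depends only on the shared random numbers.

A slot is too short, or a catch-up fails, with total probability at most $2\varepsilon$. For the analysis, continue the virtual play after such a failure on the same schedule, with fresh private draws where they are missing.

We now compare the virtual play with the ideal play. Each trial letter is read at a real time that is determined by the past and at which no other trial takes place. It therefore has the law of a fresh private draw. The kept letters outside buffers are also fresh. Given everything up to the end of the slots, Lemma 3 shows that the word read in the buffer is within $\varepsilon/J$ of an i.i.d. word. Coupling these pieces in order, the two plays are within $\varepsilon$ in total variation.

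The last $L$ virtual steps are marked. Without failure or resignation, they coincide with the last $L$ real steps. The real payoff is therefore at least $U_T-7\varepsilon$. Fixing the shared random numbers gives a deterministic policy with a horizon of at most $N_J$ and at least this payoff. We take $T^*$ to be the largest of the bounds $N_J$ for $J=J_0,\dots,J_{K'-1}$.

**The communicating case.** Under **A** 2.2 all state-action pairs are internal, so $(s^i_0,s^i_t)\in u^i_t$ at all times. Once a fixed word with image in $\mathcal K_i$ has occurred, agent $i$ is settled and all its later steps are safe. Hence one can compute $t^*$ such that, under any policy, a risky step occurs at some time $t\geq t^*$ with probability at most $\varepsilon$.

Mark the times before $t^*$ and the last $L$ times, and put $J=t^*+L$. Let agents resign at any risky step at an unmarked time. There are then no trials, so $\sigma$ is already an ideal policy. Fixing $\zeta$ and applying Step 3, which does not use **A** 2.1, finishes the proof. □

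### A.5 Proof of Theorem 3

**Step 1: smoothing the source.** This step uses the smoothing argument of Mossel [19]. For a rational $\gamma\in(0,1)$, define $\mu_\gamma$ as follows. Draw $z\sim\mu$, and independently for each $i$, with probability $\gamma$, redraw $z^i$ from its law given $c$.

By **A** 2.3, the maximal correlations between $z^i$ and $z^{-i}$ given $c$ are bounded by a computable $\rho<1$. We claim that for all functions $f_i$ of the agents' words, with values in $[0,1]$,
$$\Big|\mathbb E_\mu\prod_if_i-\mathbb E_{\mu_\gamma}\prod_if_i\Big|\le M\max_{d\geq0}\rho^d\big(1-(1-\gamma)^d\big)\le\frac{M\gamma}{1-\rho}.$$
To see this, condition on the sequence of values of $c$ and apply the redrawing to one agent at a time. It multiplies each Efron–Stein component of $f_i$ of degree $d$ by $(1-\gamma)^d$. Conditional expectation given the other agents' words keeps distinct components orthogonal, and multiplies the norm of a component of degree $d$ by at most $\rho^d$ [19]. Cauchy–Schwarz gives the first inequality. The second follows from $d\rho^d\le1/(1-\rho)$.

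So for every policy and every time, the expected reward changes by at most $|S||A|M\gamma/(1-\rho)$. It is enough to prove the theorem for $\mu_\gamma$, which we now call $\mu$. A joint letter is now in the support whenever its components give the same value of $c$. If **A** 2.1 held, then $c$ is constant and the new source has full support, so **A** 2.1 still holds.

**Step 2: shortening words locally.** For a word $\mathbf c$ of values of $c$, let $\hat R(\mathbf c)$ list, for each $i$, the set of all $R_i(v)$ such that $v$ is a word over $Z_i$ with values $\mathbf c$. This is a morphism into a finite monoid $\hat{\mathcal M}$. Fix a shortest representative word for each element of its image.

Let $v$ be an admissible joint word with values $\mathbf c$, and let $\bar{\mathbf c}$ represent $\hat R(\mathbf c)$. Each agent chooses a word $\bar v^i$ with values $\bar{\mathbf c}$ and with $R_i(\bar v^i)=R_i(v^i)$. By Step 1, the joint word $\bar v$ is admissible. It satisfies $R(\bar v)=R(v)$ and $|\bar v|<|\hat{\mathcal M}|$. Agent $i$ needs only $\hat R(\mathbf c)$ and $R_i(v^i)$ to choose $\bar v^i$, and it can track both with finite memory.

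**Step 3: repeating a good window.** Put $\ell=2k|\hat{\mathcal M}|$ and $n=\lceil p^{-\ell}\varepsilon^{-2}\rceil$. Take $m$ from Lemma 2 with $\eta=\varepsilon/M$, and take $L\ge(n\ell+m)/\varepsilon$, where we may assume $\varepsilon<1$.

Let $\Psi$ be the mean reward over $L$ steps if all these steps are safe for all agents, and 0 otherwise. Let $U=\sup_TU_T$, with $U_T$ as in A.4. Under any fixed policy, the probability of a risky step after time $t$ tends to 0, by Lemma 1(c). Hence $V_{\rm avg}\le U$.

Conversely, choose $T$ and a deterministic policy $\sigma$ with $\mathbb E_\sigma\Psi\ge U-\varepsilon$. For each $\theta\in\{0,\dots,n-1\}$ we define a finite-memory policy.

The agents follow $\sigma$ for $T-L$ steps, reading a word $W$. If some agent is not settled at that point, then $\Psi=0$ and there is nothing to lose. Suppose that all are settled, and put $u=R(W)$. From then on they take only safe steps, in cycles of length $L$.

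In each cycle, every agent restarts a virtual copy of $\sigma$ from the history $W$, with risky actions replaced by safe ones. Let $F$ be the real word read in the earlier cycles. For $\theta\ell$ steps the virtual copies read the real letters, which form a word $Y$. Without spending real time, they then read
$$X=\bar W(\bar Y\bar W)^{k-1}\,\overline{FY},$$
where the bars denote the operation of Step 2. This word is admissible and has length at most $\ell$. By (1), the virtual frame is now $uR(FY)$, which is the real frame. Both copies of each agent have stayed in the class that they occupied at time $T-L$.

The virtual copies then read real letters again until they have made $L$ steps, and the real states catch up by Lemma 2. The agents fill the rest of the cycle with safe steps. By Step 2, this policy has finite memory.

Now draw $\theta$ uniformly, once and for all. The words $W$ and $F$ are independent of $\theta$. Given them, Lemma 3 shows that the virtual word of a cycle is within $\varepsilon$ of an i.i.d. word. So the virtual mean reward, counted on the event that all agents are settled, has expectation at least $U-2\varepsilon$.

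Catching up fails with probability at most $\varepsilon$. Otherwise the team collects all the virtual rewards except at most the first $n\ell+m\le\varepsilon L$. Each cycle therefore has expected mean reward at least $U-4\varepsilon$.

For each fixed $\theta$ the controlled system is a finite Markov chain, so its expected average reward converges. For some $\theta$ the limit is at least $U-4\varepsilon$. Thus
$$U-4\varepsilon\le V_{\rm avg}\le U,$$
and a finite-memory policy achieves the lower bound.

Under **A** 2.1 or **A** 2.2, Proposition 1 lets us compute suitable $T$ and $\sigma$, and hence $U$ within $\varepsilon$. The best $\theta$ is found by evaluating $n$ finite Markov chains. Rescaling $\varepsilon$ completes the proof. □
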